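# A Shorter yet Equally Strong Proof that Attention Logits Are Unidentifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights are often read as explanations, so it matters whether the output of a head determines them. Bhardwaj, Majumder, Poria and Hovy (2021) proved that it does not determine the logits when the input is longer than the value vector, even if every alternative must obey the rank bound set by the key size. Their proof selects a basis among the rows of the logit matrix and builds a perturbation with the same linear dependencies. We give a four-sentence proof that uses neither a basis nor its coefficients. It multiplies the logits on the right by a matrix that fixes the values, which preserves the output and cannot raise the rank. The argument covers logit matrices of every rank and exhibits the alternative keys.

## 1 Introduction

A Transformer head (Vaswani et al., 2017) represents each token by a weighted sum of value vectors. Whether the weights explain the model's prediction has been widely debated (Jain and Wallace, 2019; Wiegreffe and Pinter, 2019). One precise version of the question asks whether they are *identifiable*, that is, determined by the head's output. Following Bhardwaj et al. (2021), we separate the work of a head into two phases:

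- **Phase 1** turns queries and keys into weights.
- **Phase 2** uses these weights to combine the values.

Brunner et al. (2020) showed that phase 2 loses information once the sequence length $d_s$ exceeds the value size $d_v$. Sun and Marasović (2021) and Naim and Asher (2024) built on their null-space analysis. Bhardwaj et al. (2021) pointed out that alternative weights must also be producible in phase 1, where the key size $d_k$ bounds the rank of the logits. Their main formal result, Proposition 3.3, says that the logits are unidentifiable in spite of this bound. Theirs is the only earlier proof of it that we know.

Our contributions are the following:

- We give a simpler proof of that proposition at full strength (§3.2.1) and compare the two arguments (§5).
- We give two further short uses of a rank-one perturbation. One proves the observation of Bhardwaj et al. that the rank bound excludes some alternatives after the softmax (§3.2.2). The other decides identifiability of the logits for a fixed input (§4). The main proof depends on neither.

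## 2 Background

### 2.1 Identifiability

We study the weights that one head generates on one input. The values are held fixed, and we ask whether two weight matrices available in phase 1 can give the same output. Recovering a network's parameters from its entire input-output function is a different problem; see, for example, Henry et al. (2025).

### 2.2 Transformer Encoder Layer

All matrices are real and all dimensions are positive integers. A head maps its input $\mathbf W\in\mathbb R^{d_s\times d_e}$ to queries and keys $\mathbf Q,\mathbf K\in\mathbb R^{d_s\times d_k}$ and to values $\mathbf V\in\mathbb R^{d_s\times d_v}$. Its *logits* are $\mathbf Q\mathbf K^\top/\sqrt{d_k}$. As $\mathbf Q$ and $\mathbf K$ vary, the logits range over the $d_s\times d_s$ matrices of rank at most $d_k$.

The weight matrix $\mathbf A$ is either the logit matrix or its row-wise softmax. With an output projection $\mathbf D\in\mathbb R^{d_v\times d_e}$, the head returns

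$$\mathbf H=\mathbf A\mathbf T,\qquad \mathbf T=\mathbf V\mathbf D .$$

We write $\mathbf e_j$ for the $j$th standard basis vector, $\mathbf 1$ for the all-ones vector, and $\operatorname{Cs}$ for the column space.

## 3 Identifiability of Attention

**Definition 3.1** (after Bhardwaj et al., 2021). The weights $\mathbf A$ are *unidentifiable* if phase 1 can produce a matrix $\mathbf A+\tilde{\mathbf A}$ with $\tilde{\mathbf A}\neq\mathbf 0$ and

$$(\mathbf A+\tilde{\mathbf A})\mathbf T=\mathbf A\mathbf T,\quad\text{that is,}\quad \tilde{\mathbf A}\mathbf T=\mathbf 0. \tag{R1}$$

For logits, the requirement from phase 1 is

$$\operatorname{rank}(\mathbf A+\tilde{\mathbf A})\le d_k. \tag{R2}$$

### 3.1 Identifiability when $d_s\le d_v$

Here Bhardwaj et al. assume that $\mathbf T$ has full row rank. Then (R1) forces $\tilde{\mathbf A}=\mathbf 0$, so $\mathbf A$ is identifiable.

### 3.2 Identifiability when $d_s>d_v$

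#### 3.2.1 Attention Weights as Logits

**Proposition 3.2** (Bhardwaj et al., 2021, Proposition 3.3). *Let $d_s>d_v$, let $\mathbf T=\mathbf V\mathbf D$, and let $\mathbf A\in\mathbb R^{d_s\times d_s}$ have rank at most $d_k$. Then some $\tilde{\mathbf A}\ne\mathbf 0$ satisfies (R1) and (R2). Thus every logit matrix is unidentifiable.*

*Proof.* Since $\mathbf V$ has more rows than columns, some $\mathbf v\neq\mathbf 0$ satisfies $\mathbf v^\top\mathbf V=\mathbf 0$, and so $\mathbf v^\top\mathbf T=\mathbf 0$. If $\mathbf A=\mathbf 0$, the rank-one matrix $\tilde{\mathbf A}=\mathbf v\mathbf v^\top$ works. Otherwise choose a non-zero column $\mathbf A\mathbf e_j$ and put $\tilde{\mathbf A}=(\mathbf A\mathbf e_j)\mathbf v^\top\neq\mathbf 0$. Then $\tilde{\mathbf A}\mathbf T=\mathbf 0$, and

$$\mathbf A+\tilde{\mathbf A}=\mathbf A\,(\mathbf I+\mathbf e_j\mathbf v^\top) \tag{1}$$

has rank at most $\operatorname{rank}(\mathbf A)\le d_k$. ∎

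**The alternative keys.** If $\mathbf A=\mathbf Q\mathbf K^\top/\sqrt{d_k}\neq\mathbf 0$, then (1) is the logit matrix of the same queries and the keys

$$\mathbf K'=\mathbf K+\mathbf v\,\mathbf e_j^\top\mathbf K. \tag{2}$$

In words, we add $v_i$ times the $j$th key to the $i$th key, for every $i$. The changes cancel in the output because the numbers $v_i$ form a linear relation among the values. Rescaling $\mathbf v$ gives infinitely many alternatives, including ones arbitrarily close to $\mathbf A$.

#### 3.2.2 Attention Weights as Softmaxed Logits

For softmaxed weights, Brunner et al. (2020) construct perturbations satisfying

$$\mathbf A+\tilde{\mathbf A}\ge\mathbf 0,\qquad \tilde{\mathbf A}\mathbf T=\mathbf 0,\qquad \tilde{\mathbf A}\mathbf 1=\mathbf 0. \tag{P1–P3}$$

Bhardwaj et al. add the condition

$$\mathbf A+\tilde{\mathbf A}=\operatorname{softmax}(\mathbf A_l)\quad\text{for some }\mathbf A_l\text{ of rank at most }d_k. \tag{P4}$$

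They state no theorem in this setting, but argue from a dimension count and experiments that (P1–P3) do not imply (P4). Changing one row is enough to prove this. Like them, and like Yang et al. (2018), we use the fact that a softmax determines its argument up to an additive constant.

**Proposition 3.3.** *Let $d_s\ge\max(d_k,d_v)+2$. For every $\mathbf T=\mathbf V\mathbf D$, there are weights $\mathbf A=\operatorname{softmax}(\mathbf L)$ with $\operatorname{rank}(\mathbf L)= d_k$ and a perturbation $\tilde{\mathbf A}$ such that $\mathbf A+\tilde{\mathbf A}$ has positive entries, (P1–P3) hold, and (P4) fails.*

*Proof.* The matrix $[\mathbf V,\mathbf 1]$ has more rows than columns, so some $\mathbf v\ne\mathbf 0$ has $\mathbf v^\top\mathbf T=\mathbf 0$ and $\mathbf v^\top\mathbf 1=0$. Scale it so that $\mathbf p=\mathbf 1/d_s+\mathbf v$ is positive. As $\mathbf p$ is not constant, $\mathbf 1$ and the entrywise logarithm $\log\mathbf p$ are linearly independent. Since $d_s\ge d_k+2$, they extend to an independent list $\mathbf 1,\log\mathbf p,\mathbf b_1,\dots,\mathbf b_{d_k}$.

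Let $\mathbf L$ have rows $\mathbf 0,\mathbf b_1,\dots,\mathbf b_{d_k}$, followed by zero rows, and put $\tilde{\mathbf A}=\mathbf e_1\mathbf v^\top$. This replaces the uniform first row of $\mathbf A$ by $\mathbf p$, so positivity and (P1–P3) hold. In any $\mathbf A_l$ whose softmax is $\mathbf A+\tilde{\mathbf A}$, the first $d_k+1$ rows are $\log\mathbf p,\mathbf b_1,\dots,\mathbf b_{d_k}$, each shifted by a multiple of $\mathbf 1$. These rows are independent, so (P4) fails. ∎

The condition $d_s\ge d_k+2$ is necessary. Every positive matrix with unit row sums has a logit matrix whose first column is zero, and whose rank is therefore at most $d_s-1$. The proposition shows that (P4) excludes some alternatives. It does not assert that softmaxed weights are identifiable.

## 4 Solutions to Identifiability

Bhardwaj et al. propose two remedies: a smaller key vector, aimed at softmaxed weights, and a larger value vector. For logits, (2) shows exactly how much the values must retain. This holds even under a stricter reading of phase 1, in which the input stays fixed and only the query and key projections may change.

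**Proposition 4.1.** *Let $\mathbf Q=\mathbf W\mathbf P_Q$, $\mathbf K=\mathbf W\mathbf P_K$ and $\mathbf V=\mathbf W\mathbf P_V$, with $\mathbf W$, $\mathbf P_V$ and $\mathbf D$ fixed, and let $\mathbf A$ be the logit matrix. Another choice of $\mathbf P_Q,\mathbf P_K$ gives different logits with the same output $\mathbf A\mathbf T$ if and only if $\operatorname{rank}(\mathbf T)<\operatorname{rank}(\mathbf W)$.*

*Proof.* Suppose the inequality holds. Then $\mathbf T^\top$ is not injective on $\operatorname{Cs}(\mathbf W)$, so some $\mathbf v=\mathbf W\mathbf z\neq\mathbf 0$ has $\mathbf v^\top\mathbf T=\mathbf 0$. If $\mathbf A\ne\mathbf 0$, choose $j$ with $\mathbf A\mathbf e_j\neq\mathbf 0$. The projection $\mathbf P_K+\mathbf z\mathbf e_j^\top\mathbf K$ produces the keys (2), and hence the logits (1). If $\mathbf A=\mathbf 0$, give $\mathbf P_Q$ and $\mathbf P_K$ first columns $\mathbf z$ and $\sqrt{d_k}\,\mathbf z$, and zeros elsewhere. This produces $\mathbf v\mathbf v^\top$.

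If the inequality fails, the inclusion $\operatorname{Cs}(\mathbf T)\subseteq\operatorname{Cs}(\mathbf W)$ is an equality, so $\tilde{\mathbf A}\mathbf T=\mathbf 0$ implies $\tilde{\mathbf A}\mathbf W=\mathbf 0$. A difference of two logit matrices has the form $\tilde{\mathbf A}=\mathbf X\mathbf W^\top$. Hence $\tilde{\mathbf A}\tilde{\mathbf A}^\top=\tilde{\mathbf A}\mathbf W\mathbf X^\top=\mathbf 0$, and $\tilde{\mathbf A}=\mathbf 0$. ∎

## 5 Results and Discussion

**Steps removed.** The earlier proof is already elementary. After showing that $\mathbf T$ has a non-zero left null space, it proceeds in five steps:

1. Select $d_k$ independent rows of $\mathbf A$.
2. Expand every other row in this basis.
3. Assign left null vectors of $\mathbf T$ to the selected rows, and fill in the rest of $\tilde{\mathbf A}$ with the same coefficients.
4. Check that $\mathbf A+\tilde{\mathbf A}$ obeys the same row relations.
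5. Check that the filled-in rows are left null vectors.

Identity (1) replaces these steps. Its factor $\mathbf I+\mathbf e_j\mathbf v^\top$ fixes $\mathbf T$, so both constraints hold whatever the dependencies among the rows of $\mathbf A$ may be. To choose the factor, we need to know only the position of one non-zero entry of $\mathbf A$.

**Cases covered.** As written, step 1 requires $\operatorname{rank}(\mathbf A)=d_k$. This is impossible when $d_v<d_s<d_k$, for instance with 100 tokens and the sizes $d_v=64$, $d_k=128$ that Bhardwaj et al. test. Their argument can be repaired by using the actual rank and treating $\mathbf A=\mathbf 0$ separately. The proof in §3.2.1 covers these cases as it stands.

**No alternatives are lost.** Suppose $\operatorname{rank}(\mathbf A)=d_k$. In matrix form, the earlier construction writes $\mathbf A=\boldsymbol\Lambda\mathbf B$, where $\mathbf B$ holds the selected rows, and takes $\tilde{\mathbf A}=\boldsymbol\Lambda\tilde{\mathbf B}$ with $\tilde{\mathbf B}\mathbf T=\mathbf 0$. Our perturbation belongs to that family, with $\tilde{\mathbf B}=\mathbf B\mathbf e_j\mathbf v^\top$. The simplification is that it can be written down and checked without $\boldsymbol\Lambda$ or $\mathbf B$.

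Conversely, let $\mathbf R$ be a right inverse of $\mathbf B$, and let $\mathbf v_j^\top$ be the rows of $\mathbf R\tilde{\mathbf B}$. Then $\mathbf v_j^\top\mathbf T=\mathbf 0$ and

$$\boldsymbol\Lambda\tilde{\mathbf B}=\mathbf A\mathbf R\tilde{\mathbf B}=\sum_j(\mathbf A\mathbf e_j)\mathbf v_j^\top .$$

So perturbations of our form span the whole earlier family.

**Relation to effective attention.** The use of left null vectors of $\mathbf T$ is due to Brunner et al. (2020). Their *effective attention* can be written as $\mathbf A\boldsymbol\Pi$, where $\boldsymbol\Pi$ is the orthogonal projector onto $\operatorname{Cs}(\mathbf T)$. This too is a right multiplication by a matrix fixing $\mathbf T$, and it is the closest precedent for (1) that we know. It does not by itself prove Proposition 3.2, because $\mathbf A\boldsymbol\Pi$ may equal $\mathbf A$. The factor in (1) is chosen to change $\mathbf A$.

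## 6 Conclusion

The unidentifiability of attention logits follows from one linear relation among the values. Adding multiples of a single key according to that relation changes the logits, keeps the output, and respects the key size. This proves the proposition of Bhardwaj et al. (2021) without examining the dependencies among the rows of the attention matrix.

## A Background on Matrices

The proof of Proposition 3.2 uses three facts.

1. More than $d$ vectors in $\mathbb R^d$ are linearly dependent.
2. The outer product $\mathbf u\mathbf v^\top$ of two non-zero vectors has rank one, and in particular is non-zero.
3. Each column of $\mathbf A\mathbf M$ is a linear combination of columns of $\mathbf A$, so $\operatorname{rank}(\mathbf A\mathbf M)\le\operatorname{rank}(\mathbf A)$.
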